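\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the oracle inequality\\ for sparse and low-rank Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimator of Bacry, Bompaire, Ga\"iffas and Muzy for the interaction network of a multivariate Hawkes process: least squares with data-driven $\ell_1$ and trace-norm penalties. We give a short proof of its sharp oracle inequality, with the same weights and the same restricted eigenvalue constant. The underlying matrix Bernstein inequality with observable variance is proved directly, with better constants, by applying the Golden--Thompson inequality at each jump. Our oracle inequality is stronger than the one reached by the original argument. It differs from the printed statement in the numerical factor of the remainder, which is $1.6$ here and $1.25$ there. The original argument gives only about $1.82$, and we show that no argument valid for all predictable designs can give $1.25$.
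\end{abstract}

\section{Introduction}

Hawkes processes \citep{hawkes} are a standard model for learning who influences whom in a network from the times at which the nodes act. For large networks it is natural to look for an interaction tensor that is both sparse and of low rank \citep{zhou}. The main theorem of \citet{bbgm}, referred to below as BBGM, is a sharp oracle inequality for a penalized least-squares estimator of this kind. The difficult part is to bound the operator norm of a matrix martingale by observable quantities. Scalar bounds of this type are due to \citet{gg} and \citet{hrr}.

BBGM proceed in four stages. They import a continuous-time matrix Freedman inequality from \citet{bgm}. They apply it to a second martingale, to compare the predictable variance with the observed one. They combine the two bounds. Finally, they peel over both the variance and the jump size.

In this paper the predictable variance never appears. We replace each jump $S$ of the martingale by $\log(I+S)$. The Golden--Thompson inequality then shows in one line that the trace exponential is dominated by a local martingale, and the observed variance is the second-order term of the logarithm. A union bound over one scale parameter gives the deviation inequality (Theorem~\ref{thm:dev}), and the oracle inequality (Theorem~\ref{thm:oracle}) follows by convexity. No concentration inequality is quoted.

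Several ideas come from earlier work. Obtaining an observed variance from a lower bound on $\log(1+z)$ is the method of \citet{fgl} and \citet{howard}, and our union bound is a form of the stitching used in the latter paper. The closest matrix result is that of \citet{wr}, in discrete time, which rests on Lieb's concavity theorem. The Golden--Thompson inequality was brought to matrix concentration by \citet{aw}, and \citet{bgm} observed that Lieb's theorem is not needed in continuous time. The convexity argument follows BBGM and \citet{klt}.

On one point we fall short of the statement printed in BBGM: we do not obtain its factor $1.25$. Section~\ref{sec:oracle} explains why the original proof does not obtain it either, and why our bound improves on what that proof gives.

\section{The Hawkes model and the least-squares functional}

Let $N=(N_1,\dots,N_d)$ be a multivariate counting process on $[0,T]$. It has finitely many jumps, and no two components jump together. Let $\lambda=(\lambda_1,\dots,\lambda_d)$ be its intensity, which need not be of Hawkes type, so that the $M_j(t)=N_j(t)-\int_0^t\lambda_j(u)\,du$ are local martingales.

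Fix a dictionary of kernels $h_{j,j',k}:\R_+\to\R_+$, with $j,j'\le d$ and $k\le K$. We identify a $d\times d\times K$ tensor with the $d\times Kd$ matrix obtained by putting its slices side by side, and index the columns by $l=(j',k)$. For $\theta=(\mu,A)$ in $\Theta=\R_+^d\times\R_+^{d\times Kd}$, the model intensity is
\[
\lambda_{j,\theta}(t)=\mu_j+\sum_l A_{j,l}H_{j,l}(t),\qquad
H_{j,(j',k)}(t)=\int_{(0,t)}h_{j,j',k}(t-u)\,dN_{j'}(u).
\]
We only use that the design $H$ is predictable and has bounded paths. Boundedness is needed for the weights of Section~\ref{sec:proc} to be finite. We write $H_j(t)\in\R^{Kd}$ for the $j$-th row of $H(t)$, seen as a column vector.

Let $\inr{f,g}_T=\frac1T\sum_j\int_0^Tf_jg_j\,dt$, with norm $\norm{\cdot}_T$. The least-squares functional is
\[
R_T(\theta)=\norm{\lambda_\theta}_T^2-\frac2T\sum_{j=1}^d\int_0^T\lambda_{j,\theta}\,dN_j .
\]

\section{A data-driven matrix martingale Bernstein inequality}

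\subsection{Notations}
\label{sec:not}

We write $\normop{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the operator, Frobenius and trace norms, and $\inr{\cdot,\cdot}$ for the Euclidean inner product. The dilation of an $m\times n$ matrix $X$ is
\[
\cS(X)=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}.
\]
Its nonzero eigenvalues are the nonzero singular values of $X$ and their opposites.

Let $X_1,\dots,X_d$ be predictable $m\times n$ matrix processes with bounded paths, and put
\[
Z=\sum_j\int_0^TX_j\,dM_j,\qquad
\widehat V=\sum_j\int_0^T\cS(X_j)^2\,dN_j
=\sum_j\int_0^T\begin{bmatrix}X_jX_j^\top&0\\0&X_j^\top X_j\end{bmatrix}dN_j .
\]
The two observable quantities that control $Z$ are
\[
v=\lmax(\widehat V),\qquad b=\max_j\sup_{t\le T}\normop{X_j(t)} .
\]
We also set
\[
\ell_x(v,b)=2\log\log\Big(\frac{4v}{x}\vee2\Big)+2\log\log(4b\vee2).
\]

\subsection{A Laplace transform bound and a deviation inequality}

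Both results below hold for each of the two choices
\begin{equation}\label{eq:pairs}
(\gamma,D)=(1,\;m+n)\qquad\text{and}\qquad(\gamma,D)=(5/4,\;10m).
\end{equation}

\begin{proposition}\label{prop:laplace}
For every $s>0$,
\[
\E\Big[\exp\Big(\frac{\normop Z}{s}-\frac{\gamma v}{2s(s-b)}\Big)\mathbf 1_{2b\le s}\Big]\le D .
\]
\end{proposition}

\begin{theorem}\label{thm:dev}
Let $x\ge3$ and $y=x+\ell_x(v,b)$. Then
\[
\P\Big[\normop Z>\tfrac32\sqrt{\gamma vy}+4(1+b)y\Big]\le7.13\,De^{-x}.
\]
\end{theorem}

The proofs are in Sections~\ref{sec:p1} and~\ref{sec:p2}. With the first choice in~\eqref{eq:pairs}, Theorem~\ref{thm:dev} implies Theorem~4 of BBGM, without its integrability assumption. That theorem has threshold $2\sqrt{vy}+14.39(1+b)y$ and probability bound $23.45(m+n)e^{-x}$, or $23.45\,me^{-x}$ for symmetric matrices, and is void for $x<3$.

The second choice does not involve $n$. We need it because the noise matrix has size $d\times Kd$, while the trace-norm weight of BBGM contains $\log(2d)$ and not $\log(d+Kd)$. The original proof passes over this difference.

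\section{The procedure}
\label{sec:proc}

Fix a confidence level $x\ge3$. For smaller $x$ the probability bound in the oracle inequality is void. Put
\[
\Psi(v,b,z)=\frac{2\sqrt{vy}+14.39(1+b)y}{T},\qquad\text{where } y=x+\log z+\ell_x(v,b).
\]
In this notation the weights of BBGM are
\begin{align*}
\hat w_j&=3\Psi\big(N_j(T),\,1,\,d\big),\\
\hat W_{j,l}&=2\Psi\Big(\int_0^TH_{j,l}^2\,dN_j,\ \sup_{t\le T}|H_{j,l}(t)|,\ Kd^2\Big),\\
\hat\tau&=2\Psi\Big(\lmax\Big(\sum_j\int_0^TH_jH_j^\top dN_j\Big)\vee\max_j\int_0^T\norm{H_j}_2^2\,dN_j,\ \
\max_j\sup_{t\le T}\norm{H_j(t)}_2,\ \ 2d\Big).
\end{align*}
Let $\norm\mu_{1,\hat w}=\sum_j\hat w_j|\mu_j|$ and $\norm A_{1,\hat W}=\sum_{j,l}\hat W_{j,l}|A_{j,l}|$. The estimator $\hat\theta=(\hat\mu,\hat A)$ is any minimizer over $\Theta$ of $R_T+\pen$, where
\[
\pen(\theta)=\norm\mu_{1,\hat w}+\norm A_{1,\hat W}+\hat\tau\norm A_* .
\]

\section{A sharp oracle inequality}
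\label{sec:oracle}

Fix $\theta=(\mu,A)\in\Theta$. Let $J_1$ and $J_2$ be the supports of $\mu$ and $A$. A set used as a subscript means that the entries outside it are put to zero. Let $A=U\Sigma V^\top$ be a singular value decomposition in which $U$ and $V$ have $\rank(A)$ columns, and let
\[
\cP_A^\perp(B)=(I-UU^\top)B(I-VV^\top),\qquad \cP_A(B)=B-\cP_A^\perp(B).
\]
The restricted eigenvalue constant is that of Definition~5 in BBGM.

\begin{definition}\label{def:re}
We denote by $\kappa(\theta)\in(0,+\infty]$ a constant such that every $\theta'=(\mu',A')\in\R^d\times\R^{d\times Kd}$ with
\begin{equation}\label{eq:cone}
\begin{split}
\tfrac13\norm{\mu'_{J_1^c}}_{1,\hat w}&+\tfrac12\norm{A'_{J_2^c}}_{1,\hat W}+\tfrac12\hat\tau\norm{\cP_A^\perp(A')}_*\\
&\le\tfrac53\norm{\mu'_{J_1}}_{1,\hat w}+\tfrac32\norm{A'_{J_2}}_{1,\hat W}+\tfrac32\hat\tau\norm{\cP_A(A')}_*
\end{split}
\end{equation}
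satisfies
$\norm{\mu'_{J_1}}_2\vee\norm{A'_{J_2}}_F\vee\norm{\cP_A(A')}_F\le\kappa(\theta)\norm{\lambda_{\theta'}}_T$.
\end{definition}

The complexity of $\theta$ is measured by
\[
r_1=\norm{\hat w_{J_1}}_2,\qquad r_2=\norm{\hat W_{J_2}}_F,\qquad r_3=\hat\tau\sqrt{\rank(A)} .
\]

\begin{theorem}\label{thm:oracle}
With probability at least $1-64.2\,e^{-x}$, every $\theta\in\Theta$ satisfies
\begin{align}
\norm{\lambda_{\hat\theta}-\lambda}_T^2
&\le\norm{\lambda_\theta-\lambda}_T^2+\frac{\kappa(\theta)^2}{4}\Big(\frac32r_1+\frac{11}8r_2+\frac32r_3\Big)^2\label{eq:main}\\
&\le\norm{\lambda_\theta-\lambda}_T^2+1.6\,\kappa(\theta)^2\big(r_1^2+r_2^2+r_3^2\big).\label{eq:main2}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:p3}. As in BBGM, the leading constant is one and the true intensity is arbitrary.

\paragraph{The numerical factor.}
Theorem~6 of BBGM states~\eqref{eq:main2} with probability $1-70.35e^{-x}$ and with $1.25$ in place of $1.6$. Its proof (Section~8.5 there) ends with the remainder
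\begin{equation}\label{eq:theirs}
\frac{\kappa(\theta)^2}{4}\Big(\frac53r_1+\frac32r_2+\frac32r_3\Big)^2 .
\end{equation}
The best factor that follows from~\eqref{eq:theirs} is $\frac14(\frac{25}9+\frac94+\frac94)=\frac{131}{72}\approx1.82$, not $1.25$. The remainder in~\eqref{eq:main} never exceeds~\eqref{eq:theirs}, and our probability is larger.

The original proof, like ours, uses neither the sign of $H$ nor its convolution form. The next result, which is not needed for Theorem~\ref{thm:oracle}, shows that no such proof can reach $1.25$.

\begin{proposition}\label{prop:lower}
If $H$ may be any real-valued predictable process with bounded paths, then Theorem~\ref{thm:oracle} still holds, but~\eqref{eq:main2} with $1.4$ in place of $1.6$ can fail with probability greater than $70.35e^{-x}$.
\end{proposition}

The example has a design that changes sign. For nonnegative kernels, we neither prove nor refute the value $1.25$. That value does hold, and improves to $9/8$, if the term $\norm{\mu'_{J_1}}_2\vee\norm{A'_{J_2}}_F$ in Definition~\ref{def:re} is replaced by the Euclidean norm of $(\mu'_{J_1},A'_{J_2})$. See the end of Section~\ref{sec:p3}.

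\section{Conclusion}

For counting processes, the observed variance is a more convenient starting point than the predictable one, because it comes from a pathwise bound on the logarithm of each jump. This removes the Freedman inequality, the comparison of variances and the double peeling from the analysis. It also justifies the trace-norm weight for every dictionary size $K$. For general predictable designs, the best factor in~\eqref{eq:main2} lies between $1.4$ and $1.6$.

\section{Proofs}

We use the inequality of \citet{golden} and \citet{thompson}: $\tr e^{B+C}\le\tr(e^Be^C)$ for real symmetric matrices $B$ and $C$. We also use two basic facts of stochastic calculus. The integral of a locally bounded predictable process against $M_j$ is a local martingale, and a nonnegative local martingale is a supermartingale. All integrals are pathwise Stieltjes integrals.

\subsection{Proof of Proposition~\ref{prop:laplace}}
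\label{sec:p1}

Let $S_j=s^{-1}\cS(X_j)\mathbf 1_{2\normop{X_j}\le s}$. This process is predictable and $\normop{S_j}\le1/2$. Define
\[
Y_t=\sum_j\int_0^t\log(I+S_j)\,dN_j-\sum_j\int_0^tS_j\lambda_j\,du,\qquad
L_t=\sum_j\int_0^t\tr\big(e^{Y_{u-}}S_j(u)\big)\,dM_j(u).
\]
The process $Y_{u-}$ is predictable and locally bounded, so $L$ is a local martingale. Between jumps,
$d\tr e^{Y_t}=-\sum_j\tr(e^{Y_t}S_j)\lambda_j\,dt=dL_t$. At a jump of $N_j$, the Golden--Thompson inequality gives
\begin{equation}\label{eq:gt}
\tr e^{Y_t}\le\tr\big(e^{Y_{t-}}(I+S_j(t))\big)=\tr e^{Y_{t-}}+\Delta L_t .
\end{equation}
Hence $0\le\tr e^{Y_t}\le m+n+L_t$ for all $t$, and therefore $\E\tr e^{Y_T}\le m+n$.

For $|z|<1$, the power series gives $\log(1+z)\ge z-z^2/(2(1-|z|))$. On $\{2b\le s\}$ there is no truncation and $\normop{S_j}\le b/s$. Applying the scalar bound to the eigenvalues of each $S_j(t)$, we get on this event
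\begin{equation}\label{eq:Y}
Y_T\succeq\frac{\cS(Z)}s-\frac{\widehat V}{2s(s-b)},\qquad\text{so}\qquad
\lmax(Y_T)\ge\frac{\normop Z}s-\frac v{2s(s-b)} .
\end{equation}
Since $e^{\lmax(Y_T)}\le\tr e^{Y_T}$, this proves the case $(\gamma,D)=(1,m+n)$.

\paragraph{Removing the dependence on $n$.}
We replace $e^z$ by $\phi(z)=e^z-1-z\ge0$, as in \citet{minsker}, and add a constant to the trace, as in \citet{mtr}. We then discount the result to cancel its drift. Put
\[
a_t=-\tr Y_t,\qquad Q_t=9m+\tr\phi(Y_t)=9m+\tr e^{Y_t}-(m+n)+a_t .
\]
The nonzero eigenvalues of $S_j$ form at most $m$ pairs $\pm\sigma_i$ with $\sigma_i\le1/2$. So $a$ is constant between jumps, and its jumps $-\sum_i\log(1-\sigma_i^2)$ lie in $[0,m]$. At a jump, let $z=\Delta a_t/(8m)\le1/8$. Since $Q_t\ge9m$, we have $Q_t(1-e^{-z})\ge9mz/(1+z)\ge\Delta a_t$. With~\eqref{eq:gt}, this gives
\[
Q_te^{-z}\le Q_t-\Delta a_t\le Q_{t-}+\Delta L_t .
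\]
Between jumps, $dQ_t=dL_t$. Thus
\[
0\le Q_te^{-a_t/(8m)}\le9m+\int_0^te^{-a_{u-}/(8m)}\,dL_u,\qquad\text{so}\qquad
\E\big[Q_Te^{-a_T/(8m)}\big]\le9m .
\]
Now $9+\phi(z)\ge0.9e^z$ for all real $z$, so $Q_T\ge0.9e^{\lmax(Y_T)}$. The two diagonal blocks of $\widehat V$ have the same trace, so $\tr\widehat V\le2mv$. Taking traces in~\eqref{eq:Y} gives
\[
\frac{a_T}{8m}\le\frac14\cdot\frac v{2s(s-b)}\qquad\text{on }\{2b\le s\}.
\]
Together with the lower bound on $\lmax(Y_T)$ in~\eqref{eq:Y}, this proves the case $(\gamma,D)=(5/4,10m)$. \qed

\subsection{Proof of Theorem~\ref{thm:dev}}
\label{sec:p2}

For integers $k\ge1$, let $s_k=2^{k+1}$ and $y_k=x+2\log k+4\log\log2$. By Proposition~\ref{prop:laplace} and Markov's inequality,
\begin{equation}\label{eq:lines}
\normop Z\le s_ky_k+\frac{\gamma v}{2(s_k-b)}\qquad\text{for all $k$ with }s_k\ge2b,
\end{equation}
outside an event of probability at most
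\[
D\sum_{k\ge1}e^{-y_k}=\frac{\pi^2}{6(\log2)^4}De^{-x}\le7.13\,De^{-x}.
\]
It remains to choose $k$. Put $\sigma=\frac12\sqrt{\gamma v/y}$, and take the least $k\ge1$ with $s_k\ge\sigma+2b$. Then $s_k\le2\sigma+4b+4$.

Let $p=\log_2(\frac{4v}x\vee2)\ge1$ and $q=\log_2(4b\vee2)\ge1$, so that
\[
y=x+2\log(pq)+4\log\log2\ge x-\tfrac32\ge x/2 .
\]
We have $\sigma^2\le v/x\le2^p/4$ and $2b\le2^q/2$, hence $\sigma+2b\le2^{pq}$. By minimality, either $k=1$ or $2^k<\sigma+2b$. In both cases $k\le pq$, that is, $y_k\le y$.

With $z=s_k-b\ge\sigma$, inequality~\eqref{eq:lines} now gives $\normop Z\le y\,(s_k+2\sigma^2/z)$. If $z\le2\sigma$, then $z+2\sigma^2/z\le3\sigma$, and the bracket is at most $3\sigma+b$. Otherwise it is at most $s_k+\sigma\le3\sigma+4b+4$. Since $3\sigma y=\frac32\sqrt{\gamma vy}$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}
\label{sec:p3}

\paragraph{The noise.}
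Let $Z$ be the $d\times Kd$ matrix with entries $Z_{j,l}=\int_0^TH_{j,l}\,dM_j$. It corresponds in Section~\ref{sec:not} to $X_j=e_jH_j^\top$, where $(e_j)$ is the canonical basis of $\R^d$. Since $X_jX_j^\top=\norm{H_j}_2^2e_je_j^\top$ and $X_j^\top X_j=H_jH_j^\top$, the associated $v$ and $b$ are those in the definition of $\hat\tau$.

We apply Theorem~\ref{thm:dev} with $(\gamma,D)=(1,2)$ to each $M_j(T)$ at level $x+\log d$, and to each $Z_{j,l}$ at level $x+\log(Kd^2)$. We apply it with $(\gamma,D)=(5/4,10d)$ to $Z$ at level $x+\log(2d)$. As $\ell_x$ is nonincreasing in $x$, each threshold is at most $\frac34\sqrt\gamma\,T$ times the corresponding value of $\Psi$. Also $\frac34\sqrt{5/4}<\frac67$. So, outside an event of probability at most $7.13\,(2+2+5)e^{-x}\le64.2e^{-x}$, we have for all $j$ and $l$
\begin{equation}\label{eq:noise}
\frac2T|M_j(T)|\le\frac12\hat w_j,\qquad
\frac1T|Z_{j,l}|\le\frac38\hat W_{j,l},\qquad
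\frac1T\normop Z\le\frac37\hat\tau .
\end{equation}
The rest of the proof is deterministic and assumes~\eqref{eq:noise}.

\paragraph{The basic inequality.}
We may assume $\norm\lambda_T<\infty$, since otherwise there is nothing to prove. Then
\begin{equation}\label{eq:R}
R_T(\theta)=\norm{\lambda_\theta-\lambda}_T^2-\norm\lambda_T^2-\frac2T\inr{M(T),\mu}-\frac2T\inr{Z,A}.
\end{equation}
Fix $\theta\in\Theta$ with $\kappa(\theta)<\infty$, and let $\theta'=(\mu',A')=\hat\theta-\theta$. Compare the objective at $\hat\theta$ and at $(1-t)\hat\theta+t\theta\in\Theta$, use the convexity of $\pen$, divide by $t$ and let $t\downarrow0$. This gives
\[
2\inr{\lambda_{\hat\theta}-\lambda,\lambda_{\theta'}}_T\le
G:=\pen(\theta)-\pen(\hat\theta)+\frac2T\inr{M(T),\mu'}+\frac2T\inr{Z,A'},
\]
or equivalently
\begin{equation}\label{eq:basic}
\norm{\lambda_{\hat\theta}-\lambda}_T^2\le\norm{\lambda_\theta-\lambda}_T^2+G-\norm{\lambda_{\theta'}}_T^2 .
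\end{equation}
If $G\le0$, then~\eqref{eq:main} holds. Assume from now on that $G>0$.

\paragraph{Bounding $G$.}
The triangle inequality gives
$\norm\mu_{1,\hat w}-\norm{\hat\mu}_{1,\hat w}\le\norm{\mu'_{J_1}}_{1,\hat w}-\norm{\mu'_{J_1^c}}_{1,\hat w}$,
and similarly for $\norm\cdot_{1,\hat W}$. For the trace norm, choose $F$ with $\normop F\le1$ and $\inr{F,\cP_A^\perp(A')}=\norm{\cP_A^\perp(A')}_*$. The matrix $UV^\top+\cP_A^\perp(F)$ has operator norm at most one. Its inner product with $\hat A=A+A'$ therefore gives
\[
\norm{\hat A}_*\ge\norm A_*+\inr{UV^\top,\cP_A(A')}+\norm{\cP_A^\perp(A')}_* .
\]
Put $\Xi=Z/(T\hat\tau)$ and $B=\Xi-UV^\top$, so that $\normop\Xi\le3/7$ and $\normop B\le10/7$. We bound one half of $\frac2T\inr{Z,A'}$ entrywise, and split the other half along $\cP_A$ and $\cP_A^\perp$. By~\eqref{eq:noise},
\begin{equation}\label{eq:G}
\begin{split}
G\le{}&\tfrac32\norm{\mu'_{J_1}}_{1,\hat w}+\tfrac{11}8\norm{A'_{J_2}}_{1,\hat W}+\hat\tau\inr{B,\cP_A(A')}\\
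&-\tfrac12\norm{\mu'_{J_1^c}}_{1,\hat w}-\tfrac58\norm{A'_{J_2^c}}_{1,\hat W}-\tfrac47\hat\tau\norm{\cP_A^\perp(A')}_* .
\end{split}
\end{equation}
Since $G>0$ and $\inr{B,\cP_A(A')}\le\frac{10}7\norm{\cP_A(A')}_*$, a comparison of coefficients shows that $\theta'$ satisfies~\eqref{eq:cone}.

Next, $\cP_A(B)$ is the orthogonal sum of $UU^\top B$ and $(I-UU^\top)\Xi VV^\top$. Each has rank at most $\rank(A)$, so
\[
\norm{\cP_A(B)}_F^2\le\tfrac{100+9}{49}\rank(A)\le\tfrac94\rank(A).
\]
We drop the negative terms in~\eqref{eq:G}, then use the Cauchy--Schwarz inequality and Definition~\ref{def:re}:
\begin{equation}\label{eq:last}
\begin{split}
G&\le\tfrac32r_1\norm{\mu'_{J_1}}_2+\tfrac{11}8r_2\norm{A'_{J_2}}_F+\tfrac32r_3\norm{\cP_A(A')}_F\\
&\le\kappa(\theta)\big(\tfrac32r_1+\tfrac{11}8r_2+\tfrac32r_3\big)\norm{\lambda_{\theta'}}_T .
\end{split}
\end{equation}
Inserting this in~\eqref{eq:basic} and using $cu-u^2\le c^2/4$ proves~\eqref{eq:main}. Inequality~\eqref{eq:main2} follows by Cauchy--Schwarz, because $\frac14(\frac94+\frac{121}{64}+\frac94)=\frac{409}{256}<1.6$. \qed

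\medskip
Under the Euclidean variant of Definition~\ref{def:re} described in Section~\ref{sec:oracle}, the first line of~\eqref{eq:last} is at most $\frac32\kappa(\theta)\big((r_1^2+r_2^2)^{1/2}+r_3\big)\norm{\lambda_{\theta'}}_T$. The same last step then gives the factor $9/8$.

\subsection{Proof of Proposition~\ref{prop:lower}}

The proof above used only that $H$ is predictable with bounded paths, which gives the first assertion.

For the second, take $d=K=T=1$, $\varepsilon=10^{-3}$ and $\nu=x^4$, and let $x\to\infty$. Let $H=1$ on $[0,\varepsilon]$ and $H=-1$ on $(\varepsilon,1]$. Put $g=(1,1)$ and $\theta=\frac{\nu}{2\varepsilon}g$, and let $N$ be a Poisson process with intensity $\lambda=\lambda_\theta=\frac\nu\varepsilon\mathbf 1_{[0,\varepsilon]}$. Then $Z=M(1)=N(1)-\nu$. Since
\[
\norm{\lambda_{\theta'}}_T^2=\varepsilon(\mu'+A')^2+(1-\varepsilon)(\mu'-A')^2,
\]
Cauchy--Schwarz shows that Definition~\ref{def:re} holds with $\kappa(\theta)^2=1/(4\varepsilon(1-\varepsilon))$.

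Consider the event $-2\sqrt{\nu x}\le M(1)\le-1.4\sqrt{\nu x}$. By Stirling's formula, $\P[M(1)=u]\sim(2\pi\nu)^{-1/2}e^{-u^2/(2\nu)}$ uniformly over the possible values $u$ in this range. So the event has probability $e^{-(0.98+o(1))x}$, which exceeds $70.35e^{-x}$ for large $x$. On this event, $r_1\sim6\sqrt{\nu x}$ and $r_2\sim r_3\sim4\sqrt{\nu x}$, so
\[
\kappa(\theta)^2(r_1^2+r_2^2+r_3^2)\sim\frac{17\,\nu x}{\varepsilon(1-\varepsilon)} .
\]
The penalty is linear on $\Theta$. By~\eqref{eq:R}, the objective is there a quadratic with a fixed positive definite Hessian, and its gradient at $\theta$ is $O(\sqrt{\nu x})=o(\nu)$. Its minimizer $\hat\theta$ is therefore interior for large $x$, and the derivative at $\hat\theta$ in the direction $g$ vanishes:
\[
2\inr{\lambda_{\hat\theta}-\lambda,\lambda_g}_T=4M(1)-(r_1+r_2+r_3)\le-(19.6+o(1))\sqrt{\nu x}.
\]
As $\norm{\lambda_g}_T=2\sqrt\varepsilon$, we get $\norm{\lambda_{\hat\theta}-\lambda}_T^2\ge(4.9^2+o(1))\,\nu x/\varepsilon$. The claim follows because $\lambda_\theta=\lambda$ and $4.9^2(1-\varepsilon)/17>1.41$. \qed

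\end{document}
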